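# Which Adaptive Strategies Approach at Blackwell's Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart and Mas-Colell [2001] showed that an approachable convex set is approached by every strategy that follows a continuous, integrable and separating field of directions. We determine exactly which fields guarantee Blackwell's rate $t^{-1/2}$. The target is any closed convex set, and the field need not even be measurable. The rate holds in all games if and only if the directions are supergradients of a semiconcave potential that is comparable to the squared distance from the target and satisfies a strict growth inequality. All constants are independent of the dimension. In particular, integrability is necessary for the rate, while continuity is not. We also replace continuity by a one-sided condition in the original convergence theorem, and we give discontinuous forms of regret-matching with regret of order $t^{-1/2}$.

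*Keywords:* adaptive strategies, approachability, rate of convergence, regret, semiconcavity.

## 1. Introduction

A player in a repeated game with vector payoffs wants the average payoff to approach a convex set. A simple way to proceed is to attach a direction to each possible average, and to play in each period so that the expected payoff does not go beyond the set in the current direction. We ask which choices of directions make the average converge quickly.

Blackwell [1956] took the direction from the nearest point of the set to the current average. The expected distance after $t$ periods is then at most a constant times $t^{-1/2}$ times the diameter of the payoffs. Hart and Mas-Colell [2001] proved convergence for every field of directions that is continuous, is integrable, and separates each point from the set. Their conditions are sufficient, they are shown by examples not to be superfluous, and they give no rate.

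Later work obtained rates under stronger hypotheses. Cesa-Bianchi and Lugosi [2003] and Gordon [2007] use convex potentials with bounded curvature. Abernethy, Bartlett and Hazan [2011] and Shimkin [2016] generate the directions by online optimization, and Kwon [2026] obtains in this way a wide class of parameter-free strategies for conic targets.

There are also converse results, descending from Pisier [1975]; see Srebro, Sridharan and Tewari [2011], Foster, Rakhlin and Sridharan [2018], and Gatmiry, Schneider and Jegelka [2024]. They show that if a regret bound can be attained, then *some* potential-based strategy attains it, or nearly so. They do not describe the other strategies that attain it.

We prove that *every* field of directions with Blackwell's rate itself comes from a potential, and we identify the potentials that occur (Theorem 2.1). No regularity or homogeneity is assumed, and the potentials need be neither convex nor differentiable. Sufficiency is a variation on known arguments; the main work is the proof of necessity. Theorem 2.2 carries the same one-sided notion of smoothness over to the convergence theorem of Hart and Mas-Colell.

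Section 2 contains these results, two corollaries, and counterexamples. Section 3 applies them to regrets, and Section 4 discusses their scope.

## 2. The Approachability Problem

### 2.1. Model and Main Theorem

Fix any norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$, and a nonempty closed convex set $\mathcal C\subset\mathbb R^m$. Put
$$d(x):=\min_{y\in\mathcal C}\|x-y\|,\qquad w(\lambda):=\sup_{y\in\mathcal C}\lambda\cdot y .$$

A *game* is a function $A:S^i\times S^{-i}\to\mathbb R^m$, where $S^i$ and $S^{-i}$ are the finite action sets of player $i$ and the opponent. It is extended bilinearly to mixed actions, and $|A|$ denotes the diameter of its range; we ignore the trivial case $|A|=0$. In repeated play, $a_t$ is the payoff in period $t$, $\bar a_t$ is the average of $a_1,\dots,a_t$, and $h_t$ is the history. We consider only games in which $\mathcal C$ is *approachable*, that is, in which $i$ can guarantee $d(\bar a_t)\to0$ almost surely.

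A *directional mapping* is an arbitrary function $\Lambda:\mathbb R^m\setminus\mathcal C\to\{\lambda:w(\lambda)<\infty\}$. We set $\Lambda:=0$ on $\mathcal C$. A *$\Lambda$-strategy* is a strategy of $i$ whose mixed action $\sigma_t$ in each period $t\ge2$ satisfies
$$\Lambda(\bar a_{t-1})\cdot A(\sigma_t,s^{-i})\le w(\Lambda(\bar a_{t-1}))\quad\text{for all }s^{-i}\in S^{-i}. \tag{2.1}$$

A *rescaling* of $\Lambda$ is a mapping $q=\phi\Lambda$, where $\phi$ is any non-negative function. Its *gap* is
$$g_q(x):=q(x)\cdot x-w(q(x))=\phi(x)g_\Lambda(x).$$
Under a $\Lambda$-strategy, every rescaling satisfies
$$E[\,q(\bar a_{t-1})\cdot(a_t-\bar a_{t-1})\mid h_{t-1}]\le-g_q(\bar a_{t-1}). \tag{2.2}$$

**Theorem (Hart and Mas-Colell [2001, Theorem 2.1]).** *Suppose that, outside $\mathcal C$:*

*(D1) $\Lambda$ is continuous;*

*(D2) $\nabla P=\phi\Lambda$ almost everywhere, for some Lipschitz $P$ and some continuous $\phi>0$;*

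*(D3) $g_\Lambda>0$.*

*Then every $\Lambda$-strategy guarantees $d(\bar a_t)\to0$ almost surely.*

Call $\Lambda$ *fast* if there is a constant $K$ such that
$$E[d(\bar a_t)]\le K|A|/\sqrt t \tag{2.3}$$
for all games, all $\Lambda$-strategies, all strategies of $-i$ and all $t$. This is the guarantee that Blackwell's mapping provides.

A *quadratic potential* for $\Lambda$ is a function $Q:\mathbb R^m\to\mathbb R$ for which there are a rescaling $q$ of $\Lambda$ and constants $L\ge1$ and $c>1$ such that, for all $x,h\in\mathbb R^m$:

**(Q1)** $d(x)^2\le Q(x)\le L\,d(x)^2$;

**(Q2)** $Q(x+h)\le Q(x)+q(x)\cdot h+L\|h\|^2$;

**(Q3)** $g_q(x)\ge c\,Q(x)$.

Our main result is the following.

**Theorem 2.1.** *For every directional mapping $\Lambda$, the following are equivalent.*

*(a) $\Lambda$ is fast.*

*(b) $\Lambda$ has a quadratic potential.*

*(c) There is $\theta>0$ such that, for all games, all $\Lambda$-strategies, all strategies of $-i$ and all $t$,*
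$$E\big[\exp\big(\theta\,t\,d(\bar a_t)^2/|A|^2\big)\big]\le e^2 .$$

*The constants in each statement can be chosen to depend only on those in any other, and not on $m$, $\mathcal C$ or the norm.*

For convergence without a rate, a first-order version of (Q2) suffices.

**Theorem 2.2.** *Let $P:\mathbb R^m\to\mathbb R_+$ be continuous and vanish exactly on $\mathcal C$, and let $q$ be a rescaling of $\Lambda$. Suppose that, on every compact set $D$ disjoint from $\mathcal C$:*

*(U1) $P(x+h)\le P(x)+q(x)\cdot h+o(\|h\|)$, uniformly in $x\in D$;*

*(U2) $\inf_D g_q>0$.*

*Then every $\Lambda$-strategy guarantees $d(\bar a_t)\to0$ almost surely.*

**Remarks.**

1. For the Euclidean norm, Blackwell's mapping has the quadratic potential $Q=d^2$, with $L=1$ and $c=2$.

2. Conditions like (Q1) and (Q2) appear, for convex potentials, in Gordon [2007]. Condition (Q3) with $c=1$ appears in Hart and Mas-Colell [2001, Lemma 2.2]. Example 2.9 shows that $c=1$ does not suffice for (2.3).

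3. Condition (Q2) is semiconcavity: it excludes convex kinks and permits concave ones. For instance, the minimum of finitely many functions satisfying (Q1)–(Q3) satisfies them too, with $q(x)$ taken from any function that attains the minimum at $x$. The resulting directions are in general discontinuous.

4. By the Borel–Cantelli lemma, (c) gives $d(\bar a_t)=O(\sqrt{\log t/t})$ almost surely.

5. Theorem 2.2 extends the theorem of Hart and Mas-Colell. From (D1)–(D3), their proof first constructs a $C^1$ function $P_1\ge0$ that vanishes exactly on $\mathcal C$ and whose gradient is a positive multiple of $\Lambda$ elsewhere. This function satisfies (U1). Their proof then uses (D3) in the locally uniform form (U2), at their inequality (2.6). The two forms agree whenever $w\circ\Lambda$ is continuous outside $\mathcal C$, for instance when $\mathcal C$ is compact, polyhedral or a cone. Proposition 3.2 shows that the extension is strict.

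### 2.2. Proof of Theorem 2.1

We need two lemmas for the implication from (a) to (b). The first shows that a fast mapping forgets its starting point strictly faster than $t^{-1/2}$. The second builds a potential that works at one scale of distances. These potentials are then summed over all scales.

Several general devices are borrowed. Worst-case values serve as potentials in Burkholder's method (see Foster, Rakhlin and Sridharan [2018]). Averaging over time comes from converse Lyapunov theorems (Massera [1949]), and summing over scales is common in renorming theory (Deville, Godefroy and Zizler [1993]).

In both lemmas $\Lambda$ is fast with constant $K\ge1$. After a translation we may assume $0\in\mathcal C$. Write $g:=g_\Lambda$.

First, $g>0$ outside $\mathcal C$. Indeed, if $g(x)\le0$, then in the one-column game with payoffs $x$ and $0$ there is a $\Lambda$-strategy that receives $x$ forever. We may therefore normalize $\|\Lambda\|_*=1$ outside $\mathcal C$. Then $0\le g\le d$ everywhere.

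Let $B_M:=\{x:\|x\|\le M\}$. An *$M$-process from $(s,x)$*, where $x\in B_M$, is a sequence $x_s=x,x_{s+1},\dots,x_T$, adapted to a filtration $(\mathcal F_t)$ on a finite probability space, such that
$$x_t=x_{t-1}+\frac{a_t-x_{t-1}}t,\qquad a_t\in B_M,\qquad \Lambda(x_{t-1})\cdot E[a_t\mid\mathcal F_{t-1}]\le w(\Lambda(x_{t-1})).$$
We say that the process *pays* $a_t$. The last inequality holds automatically when $x_{t-1}\in\mathcal C$, and also when the conditional mean of $a_t$ lies in $\mathcal C$.

Every $M$-process from $(1,0)$ is generated by a $\Lambda$-strategy in a one-column game. Take one row paying $0$, and one row for each $t\ge2$ and each atom of $\mathcal F_t$, paying the value of $a_t$ on that atom. The player draws successive atoms with their conditional probabilities, and uses the zero row in period 1 and after all other histories. Hence
$$E[d(x_T)]\le2KM/\sqrt T\quad\text{for every $M$-process from }(1,0). \tag{2.4}$$

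Put $z_t(x):=\sqrt t\,d(x)/M$ and $Z_t:=z_t(x_t)$.

**Lemma 2.3.** *There are constants $K_0,K_1,s_0$ and an integer $J\ge68$, depending only on $K$, such that for every $M>0$, every $M$-process from $(s,x)$ with $s\ge s_0$ satisfies:*

*(i) $E[Z_T]\le K_0\max\{1,Z_s\}$ for $T\ge s$;*

*(ii) $E[\sqrt{Z_T}]\le\frac12\sqrt{Z_s}+K_1$ for $T=Js$.*

**Proof.** *Step 1: Reaching a prescribed point.* Let $\beta\ge1$, $t\ge4$ and $x\in B_M$, with $z_t(x)\le\beta$. We describe a piece of a $6M$-process, called a *trial for $(t,x)$*. It starts at time $u:=\lfloor t/4\rfloor$ from any $y'\in\mathcal C\cap B_{2M}$.

Let $y$ be a point of $\mathcal C$ nearest to $x$. Since $d(x)\le\|x\|$, we have $y\in B_{2M}$. Pay $2y-y'$ for $u$ periods. The average moves along the segment $[y',y]\subset\mathcal C$, so these payments are allowed, and it equals $y$ at time $2u$.

Let $k:=\lceil\beta\sqrt t\rceil$ and $v:=t(x-y)/k$, so that $\|v\|\le M$. Now pay $y\pm v$ with independent fair signs. At time $2u+n$ the average is $y+S_nv/(2u+n)$, where $(S_n)$ is a simple random walk. If the walk reaches $k$ within $t-2u$ steps, pay $y$ from then until time $t$. In that case $x_t=x$ exactly, and the trial *succeeds*.

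Since $t-2u\ge t/2$, the central limit theorem gives $p(\beta)>0$ and $t_0(\beta)$ such that the probability of success is at least $p(\beta)$ for all $t\ge t_0(\beta)$.

*Step 2: Proof of (i).* Suppose $Z_s\le1$. Start from $(1,0)$, pay $0$ until time $\lfloor s/4\rfloor$, and run a trial for $(s,x)$ with $\beta=1$. After a success follow the given process, and after a failure pay $0$. Applying (2.4) with $6M$ shows that the given process has $E[Z_T]\le K_0:=12K/p(1)$. If $Z_s>1$, apply this with $MZ_s$ in place of $M$.

*Step 3: Repeated trials.* Set
$$K_1:=2\sqrt{12K}+1,\qquad\beta_0:=4K_1^2,\qquad\beta:=K_0^3\beta_0^2 .$$
Choose $n\ge1$ with $(1-p(\beta))^n\le1/4$. Put $N:=4(16n^2+1)$, $J:=N^n$ and $s_0:=\max\{4,t_0(1),t_0(\beta)\}$. Let $t_j:=N^js$ for $1\le j\le n$, so that $t_n=T$.

We claim that there is an index $j$ such that
$$E[\sqrt{Z_T}]\le K_1-1\quad\text{for every $M$-process from any $(t_j,x')$ with }z_{t_j}(x')\le\beta. \tag{2.5}$$

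Suppose not, and choose for each $j$ a violating process, starting from $(t_j,x^j)$. Build a $6M$-process from $(1,0)$ as follows. Pay $0$ until time $t_1/4$, and then run trials for $(t_1,x^1),(t_2,x^2),\dots$ with independent walks. At the first success, follow the corresponding violating process. If trial $j<n$ fails, continue its walk until it is at zero, and then pay its point $y$, so that the average stays at $y$. If this happens by time $t_{j+1}/4$, the next trial can start. If it does not, or if the last trial fails, pay $0$ for the remaining time.

By the reflection principle, a walk at height $k\ne0$ avoids zero for $\ell$ steps with probability $\Pr(-|k|<S_\ell\le|k|)\le|k|/\sqrt\ell$. The $j$th walk, run without stopping, has expected absolute height at most $\sqrt{t_j}$ at time $t_j$. It then has $t_{j+1}/4-t_j=16n^2t_j$ steps in which to visit zero, so it fails to do so with probability at most $1/(4n)$.

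The probability that none of the $n$ walks reaches its target in time is at most $1/4$. Hence some trial succeeds with probability at least $1/2$, and the constructed process has $E[\sqrt{Z_T}]>(K_1-1)/2=\sqrt{12K}$. But (2.4) gives $E[Z_T]\le12K$. This contradicts Jensen's inequality and proves (2.5).

*Step 4: Proof of (ii).* Suppose $Z_s\le\beta_0$, and condition on $\mathcal F_{t_j}$. Use (2.5) where $Z_{t_j}\le\beta$. Elsewhere, (i) bounds the conditional expectation of $\sqrt{Z_T}$ by $\sqrt{K_0Z_{t_j}}\le\sqrt{K_0/\beta}\,Z_{t_j}$. Since $E[Z_{t_j}]\le K_0\beta_0$ by (i),
$$E[\sqrt{Z_T}]\le K_1-1+\sqrt{K_0/\beta}\,K_0\beta_0=K_1 .$$
If $Z_s>\beta_0$, apply this with $MZ_s/\beta_0$ in place of $M$. It yields $E[\sqrt{Z_T}]\le K_1\sqrt{Z_s/\beta_0}=\frac12\sqrt{Z_s}$. ∎

**Lemma 2.4.** *There are constants $\gamma>1/4$ and $\kappa\ge1$ and a nondecreasing function $H$, all depending only on $K$, and there are a function $W$ and a rescaling $q$ of $\Lambda$, such that for all $x$:*

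*(W1) $\kappa^{-1}\sqrt{d(x)}\le W(x)\le\kappa\sqrt{\max\{1,d(x)\}}$;*

*(W2) $\|q(x)\|_*\le H(d(x))$, and $W(x+h)\le W(x)+q(x)\cdot h+H(d(x))\|h\|^2$ for $\|h\|\le1$;*

*(W3) $g_q(x)\ge\gamma W(x)-\kappa$.*

**Proof.** We construct approximate versions of $W$ and $q$, depending on a large integer $s$, and then let $s\to\infty$. Put
$$T:=Js,\qquad M:=\sqrt T,\qquad r:=1/(2\sqrt T),$$
so that $z_t=\sqrt{t/T}\,d$.

*Step 1: Values.* For $s\le t\le T$ and $x\in B_M$, let $V_t(x)$ be the supremum of $E[\sqrt{d(x_T)}]$ over all $M$-processes from $(t,x)$. Then $V_T=\sqrt d$. On $B_{M/2}$ we have
$$\sqrt{d/J}\le V_t\le\sqrt{K_0\max\{1,d\}},\qquad V_s\le\tfrac12J^{-1/4}\sqrt d+K_1 . \tag{2.6}$$
The upper bounds follow from Lemma 2.3. For the lower bound, always pay a point of $\mathcal C$ nearest to $x$, which gives $d(x_T)=(t/T)d(x)$.

*Step 2: Multipliers.* Fix $x\in B_{M/2}$ and $s<t\le T$. By concatenation of processes,
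$$E[V_t(x+(a-x)/t)]\le V_{t-1}(x)$$
for every finitely supported random $a\in B_M$ with $E[\Lambda(x)\cdot a]\le w(\Lambda(x))$.

If $x\notin\mathcal C$, some $a\in B_M$ satisfies this single linear constraint strictly, because $w\ge0$. Lagrange duality (separation of convex sets in the plane) then gives $\mu\ge0$ with
$$V_t(x+(a-x)/t)\le V_{t-1}(x)+\mu\,[\Lambda(x)\cdot a-w(\Lambda(x))]\quad\text{for all }a\in B_M .$$
If $x\in\mathcal C$, the same holds with $\mu=0$. Put $\phi_t(x):=t\mu$ and take $a=x+th$, which lies in $B_M$ when $\|h\|\le r$. We obtain
$$V_t(x+h)\le V_{t-1}(x)+\phi_t(x)\,[\Lambda(x)\cdot h+g(x)/t]\quad\text{for }\|h\|\le r. \tag{2.7}$$

*Step 3: Averaging over time.* Define $\gamma\in(1/4,1/2)$ by $J^\gamma=\frac32J^{1/4}$. Let $b_{T+1}:=1$ and $b_t:=b_{t+1}/(1-\gamma/t)$, so that $b_t-b_{t+1}=\gamma b_t/t$. Then $b_{s+1}\to J^\gamma$, so $2\le b_{s+1}\le2J^{1/4}$ for large $s$. Put
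$$W:=\sum_{t=s+1}^T\frac{b_t}tV_t,\qquad\phi:=\sum_{t=s+1}^T\frac{b_t}t\phi_t .$$
The weights sum to $(b_{s+1}-1)/\gamma\in[1,8J^{1/4}]$. Thus (2.6) gives (W1) on $B_{M/2}$, for a suitable $\kappa\ge2J^{1/4}K_1$.

With $h=0$, (2.7) reads $\phi_tg\ge t(V_t-V_{t-1})$. Summation by parts and (2.6) give, on $B_{M/2}$,
$$\phi g\ \ge\sum_{t=s+1}^Tb_t(V_t-V_{t-1})=\gamma W+V_T-b_{s+1}V_s\ \ge\ \gamma W-\kappa . \tag{2.8}$$

The weights $b_t/t$ decrease, so $\sum_t(b_t/t)V_{t-1}\le W+b_{s+1}V_s/s$. Summing (2.7) therefore gives
$$W(x+h)\le W(x)+\phi(x)\Lambda(x)\cdot h+\frac{b_{s+1}V_s(x)+\phi(x)g(x)}s\quad\text{for }\|h\|\le r. \tag{2.9}$$

*Step 4: Longer displacements.* Fix $x_0$, let $\Omega$ be the closed ball of radius $3$ around it, and put $\psi:=1+\phi$. Recall that $g\le d$ and $1/s=4Jr^2$. By (2.6) and (2.9), there is $\Gamma\ge1$, depending only on $K$ and monotonically on $d(x_0)$, such that for all large $s$, all $x\in\Omega$ and all $\|h\|\le r$,
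$$W(x)\le\Gamma,\qquad0\le W(x+h)\le W(x)+\phi(x)\Lambda(x)\cdot h+\Gamma\psi(x)r^2. \tag{2.10}$$
For $x\notin\mathcal C$, choosing $h$ with $\Lambda(x)\cdot h=-r$ gives $\phi(x)\le4\Gamma/r$ once $r\le1/(2\Gamma)$. On $\mathcal C$ we have $\phi=0$. So $\psi\le r^{-2}$ on $\Omega$ for large $s$.

Suppose that $\psi\le\Psi$ on a segment $[x,x+v]\subset\Omega$, with $v\neq0$. Put $k:=\lceil\|v\|/r\rceil$ and $u_j:=W(x+jv/k)$. By (2.10),
$$u_1-u_0\le\phi(x)\Lambda(x)\cdot v/k+\Gamma\Psi r^2 .$$
Adding (2.10) for $h=\pm v/k$ gives $u_{j+1}-2u_j+u_{j-1}\le2\Gamma\Psi r^2$ for $0<j<k$. Summing twice, and using $kr\le\|v\|+r$, we get
$$W(x+v)\le W(x)+\phi(x)\Lambda(x)\cdot v+\Gamma\Psi(\|v\|+r)^2. \tag{2.11}$$

*Step 5: A bound on $\phi$ independent of $s$.* We use a weighted supremum, as is customary in interior estimates. Let $\delta(x):=3-\|x-x_0\|$ and $\Sigma:=\sup_\Omega\delta^2\psi$, so that $9\le\Sigma<\infty$. Choose $x\in\Omega$ with $\delta(x)^2\psi(x)\ge\Sigma/2$, and let $\ell:=\psi(x)^{-1/2}$. Then $r\le\ell<\delta(x)/2$. Within distance $\ell$ of $x$ we therefore have $\psi\le4\Sigma/\delta(x)^2\le8\psi(x)$.

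If $x\notin\mathcal C$, apply (2.11) to a vector $v$ with $\|v\|=\ell$ and $\Lambda(x)\cdot v=-\ell$. This gives $0\le\Gamma-\phi(x)\ell+32\Gamma$, and hence
$$\sqrt{\psi(x)}=\phi(x)\ell+\ell\le34\Gamma .$$
If $x\in\mathcal C$, then $\psi(x)=1$. In both cases $\Sigma\le\Sigma_0:=18(34\Gamma)^2$. In particular, $\psi\le\Sigma_0$ within distance $1$ of $x_0$.

*Step 6: The limit.* At each fixed point, $W$ and $\phi$ are defined and bounded for all large $s$. Take their pointwise limits along one free ultrafilter on the integers, and put $q:=\phi\Lambda$. Properties (W1) and (2.8) pass to the limit. Since $r\to0$, inequality (2.11) at $x_0$, with $\Psi=\Sigma_0$, gives (W2) with $H=\Gamma\Sigma_0$. ∎

**Proof of Theorem 2.1.** *(a) implies (b).* For each $j\in\mathbb Z$, the mapping $\Lambda$ is fast with the same $K$ for the norm $2^{-j}\|\cdot\|$. Let $W_j$ and $q_j$ be given by Lemma 2.4 for this norm, whose distance function is $d_j:=2^{-j}d$.

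Let $R>4\kappa$ be a large constant. Choose a nondecreasing $C^2$ function $\chi:\mathbb R\to[0,R^4]$ that equals $[u-4\kappa]_+^4$ for $u\le R$ and is constant for $u\ge2R$. Define
$$Q:=\sum_{j\in\mathbb Z}4^j\chi(W_j),\qquad q:=\sum_{j\in\mathbb Z}4^j\chi'(W_j)\,q_j .$$
By (W1), the terms with $d_j\le1$ vanish. Hence $Q$ and $q$ vanish on $\mathcal C$, and $Q\le\frac43R^4d^2$. Also by (W1), the second sum has finitely many nonzero terms at each point, so $q$ is a rescaling of $\Lambda$.

*Condition (Q1).* Let $x\notin\mathcal C$. If $64\kappa^4\le d_j\le(R/\kappa)^2$, then $8\kappa\le W_j\le R$, and so
$$4^j\chi(W_j)\ge4^j(W_j/2)^4\ge d^2/(2\kappa)^4 .$$
There are at least $n_R:=\lfloor\log_2(R^2/(64\kappa^6))\rfloor$ such indices. Thus
$$Q\ge n_R\,d^2/(2\kappa)^4, \tag{2.12}$$
which gives (Q1) for large $R$.

*Condition (Q3).* By (W3) and $\gamma>1/4$, we have $g_{q_j}\ge\gamma(W_j-4\kappa)$. Therefore $\chi'(W_j)g_{q_j}\ge4\gamma\chi(W_j)$ whenever $W_j\le R$.

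If $W_j>R$, then (W1) gives $4^j<\kappa^4d^2/R^4$. These indices contribute at most $\frac43\kappa^4d^2$ to $Q$, and they contribute non-negatively to $g_q$. Hence
$$g_q\ge4\gamma\big(Q-\tfrac43\kappa^4d^2\big).$$
Since $4\gamma>1$, (2.12) lets us fix $R$, depending only on $K$, so that (Q3) holds with $c:=(1+4\gamma)/2$.

*Condition (Q2).* Below, constants depend only on $K$. Put $R':=2(2\kappa R)^2$. Let $x\notin\mathcal C$ and $\|h\|\le d(x)/R'$, so that $d(x)/2\le d(x+h)\le2d(x)$.

If $d_j(x)\le1/2$, then $W_j\le\kappa$ at both $x$ and $x+h$. If $d_j(x)\ge R'$, then $W_j\ge2R$ at both points. Such indices contribute nothing to $Q(x+h)-Q(x)$ or to $q(x)$.

The number of remaining indices is bounded by a constant, and each satisfies $\|h\|\le2^j\le2d(x)$. For these, (W2) gives $\|q_j(x)\|_*\le2^{-j}H(R')$ and $W_j(x+h)\le W_j(x)+\Delta_j$, where
$$\Delta_j:=q_j(x)\cdot h+H(R')4^{-j}\|h\|^2,\qquad|\Delta_j|\le2H(R')2^{-j}\|h\| .$$
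Since $\chi$ is nondecreasing,
$$\chi(W_j(x+h))\le\chi(W_j(x))+\chi'(W_j(x))\Delta_j+\tfrac12\|\chi''\|_\infty\Delta_j^2 .$$
Multiplying by $4^j$ and summing gives (Q2) for these $h$. The same indices show that $\|q(x)\|_*$ is at most a constant times $d(x)$.

In all other cases $d(x)\le R'\|h\|$. Then both $Q(x+h)$ and $|q(x)\cdot h|$ are at most a constant times $\|h\|^2$, and (Q2) follows after enlarging $L$.

*(b) implies (c).* We may assume $\eta:=c-1\le1$. Minimizing the right side of (Q2) over $h$, and using $Q\ge0$, gives
$$\|q\|_*^2\le4LQ . \tag{2.13}$$
Let $Y_t:=tQ(\bar a_t)/(L|A|^2)$. Since $\mathcal C$ is approachable, it meets the convex hull of the payoffs, so $Y_1\le1$. For $t\ge2$, (Q2) gives
$$Y_t\le\frac t{t-1}Y_{t-1}+\xi_t+\frac1t,\qquad\xi_t:=\frac{q(\bar a_{t-1})\cdot(a_t-\bar a_{t-1})}{L|A|^2}.$$
Given $h_{t-1}$, the mean of $\xi_t$ is at most $-cY_{t-1}/(t-1)$, by (2.2) and (Q3). By (2.13), its values lie in an interval of length $2\sqrt{Y_{t-1}/(t-1)}$.

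Hoeffding's [1963] lemma states that $E[e^{\eta\xi}]\le\exp(\eta E[\xi]+\eta^2l^2/8)$ when $\xi$ lies in an interval of length $l$. Hence
$$E[e^{\eta Y_t}\mid h_{t-1}]\le\exp\Big(\Big(1-\frac{\eta}{2(t-1)}\Big)\eta Y_{t-1}+\frac\eta t\Big).$$
By Jensen's inequality, $\nu_t:=\log E[e^{\eta Y_t}]$ satisfies
$$\nu_t\le\Big(1-\frac\eta{2(t-1)}\Big)\nu_{t-1}+\frac\eta t .$$
Thus $\nu_t\le2$ by induction. By (Q1), this gives (c) with $\theta=\eta/L$.

*(c) implies (a).* Jensen's inequality gives (2.3) with $K=\sqrt{2/\theta}$. ∎

### 2.3. Proof of Theorem 2.2

We follow the argument of Hart and Mas-Colell, observing that it needs only an upper estimate of the potential.

Let $X$ be the convex hull of the payoffs, fix $\varepsilon>0$, and put $D:=X\cap\{P\ge\varepsilon/2\}$. By (U1) and $P\ge0$, the mapping $q$ is bounded on $D$. By (U2), there is an integer $k\ge2$ with $kg_q\ge P$ on $D$. Put
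$$V:=[P-\varepsilon]_+^k,\qquad v:=k[P-\varepsilon]_+^{k-1}q .$$
Then $g_v\ge V$ on $X$.

Moreover, $V(x+h)\le V(x)+v(x)\cdot h+o(\|h\|)$ uniformly in $x\in X$. On $D$ this follows from (U1), because $u\mapsto[u-\varepsilon]_+^k$ is nondecreasing and $C^1$. On $X\setminus D$, uniform continuity of $P$ near $X$ gives $V(x+h)=0$ for all small $h$. Consequently
$$tV(\bar a_t)-(t-1)V(\bar a_{t-1})\le\zeta_t+o(1),\qquad\zeta_t:=V(\bar a_{t-1})+v(\bar a_{t-1})\cdot(a_t-\bar a_{t-1}).$$

The $\zeta_t$ are bounded and, by (2.2), have non-positive conditional means. Summing over $t$ and applying the strong law for bounded martingale differences, we get $V(\bar a_t)\to0$ almost surely. Thus $\limsup_tP(\bar a_t)\le\varepsilon$. Since $\varepsilon$ is arbitrary and $X$ is compact, $d(\bar a_t)\to0$. ∎

### 2.4. Consequences

A bound on the rate alone forces much of the structure assumed in (D1)–(D3).

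**Corollary 2.5.** *A fast mapping satisfies (D3). At almost every point outside $\mathcal C$, the mapping $\Lambda/\|\Lambda\|_*$ is continuous and $\Lambda$ is a positive multiple of the gradient of the Lipschitz function $\sqrt Q$.*

**Proof.** (Q1) and (Q3) give (D3), and show that $q\ne0$ outside $\mathcal C$. By (Q2), for a suitable $L'$ the function $Q(x)-L'\|x\|_2^2$ is concave, with supergradient $q(x)-2L'x$. A finite concave function is locally Lipschitz and differentiable almost everywhere, and any selection of its supergradients is continuous at the points of differentiability (Rockafellar [1970, Sections 10, 24 and 25]). Finally, $\sqrt Q$ is Lipschitz by (Q2) and (2.13). ∎

Now let $\mathcal C$ be a cone. Call $\Lambda$ *scale-invariant* if $\Lambda(\rho x)=\Lambda(x)$ for all $\rho>0$. The direction then depends on the cumulative payoff and not on the date. For such mappings, the worst-case bound (2.3) implies a bound that adapts to the payoffs actually received.

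**Corollary 2.6.** *If $\mathcal C$ is a cone and $\Lambda$ is scale-invariant and fast, then $\Lambda$ has a quadratic potential that is positively homogeneous of degree $2$. It satisfies*
$$\nabla\log Q(x)=\frac{2\Lambda(x)}{\Lambda(x)\cdot x}\quad\text{for almost every }x\notin\mathcal C. \tag{2.14}$$
*Moreover, every $\Lambda$-strategy guarantees $E[d(\bar a_t)^2]\le Lt^{-2}\sum_{\tau\le t}E\|a_\tau\|^2$.*

**Proof.** Given a quadratic potential $Q$, put
$$Q_n(x):=n^{-2}\sum_{j=1}^{n^2}e^{-2j/n}Q(e^{j/n}x),\qquad q_n(x):=n^{-2}\sum_{j=1}^{n^2}e^{-j/n}q(e^{j/n}x).$$
These satisfy (Q1)–(Q3) with the same constants, and each $q_n$ is a rescaling of $\Lambda$. They are pointwise bounded, by (Q1) and (2.13). If $\alpha n$ is an integer, then
$$|e^{-2\alpha}Q_n(e^\alpha x)-Q_n(x)|\le2|\alpha|Ld(x)^2/n .$$
Take limits along a free ultrafilter that contains the set of factorials, and call them $Q$ and $q$ again. Then $Q(e^\alpha x)=e^{2\alpha}Q(x)$ for rational $\alpha$, and hence for all $\alpha$ by continuity.

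Applying (Q2) to $h=\pm\varepsilon x$ with $\varepsilon\to0$ gives $q(x)\cdot x=2Q(x)$, which implies (2.14). Since $w(\Lambda)=0$, (2.1) and (Q2) give
$$E[Q(t\bar a_t)]\le E[Q((t-1)\bar a_{t-1})]+LE\|a_t\|^2 .$$
Sum over $t$ and use (Q1). ∎

### 2.5. Counterexamples

Each mapping below satisfies (D1)–(D3), and so guarantees approachability, but is not fast. Each has a potential that fails exactly one of (Q1)–(Q3). We work in the Euclidean plane.

**Example 2.7.** *Failure of (Q1).* Let $\mathcal C:=\{(x_1,0):x_1\le0\}$, $P(x):=\|x\|+x_1$ and $\Lambda:=\nabla P$. The function $P^2$ is homogeneous of degree $2$ and smooth away from the origin, so it satisfies (Q2), and (Q3) with $c=2$. If $\Lambda$ were fast, (2.14) would make a constant multiple of $P^2$ a quadratic potential. But $d(-n,1)=1$, while $P(-n,1)\to0$ as $n\to\infty$.

**Example 2.8.** *Failure of (Q2).* Let $\mathcal C:=\mathbb R^2_-$, $P(x):=\|[x]_+\|_p$ with $1<p<2$, and $\Lambda:=\nabla P$. Then $P^2$ satisfies (Q1) and (Q3). Again, if $\Lambda$ were fast, a multiple of $P^2$ would be a quadratic potential. But $\Lambda(1,0)=(1,0)$, while $P(1,\varepsilon)^2-P(1,0)^2\sim(2/p)\varepsilon^p$ as $\varepsilon\downarrow0$.

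**Example 2.9.** *The borderline case $c=1$.* Let $\mathcal C:=\{0\}$. In polar coordinates $(\rho,\vartheta)$, put
$$Q_0:=\rho^2\exp\big(1+\sin(\log\rho-\vartheta)\big),\qquad\Lambda:=\nabla Q_0 .$$
The function $Q_0$ satisfies (Q1). Its second derivatives are bounded, so it satisfies (Q2). Also,
$$x\cdot\nabla Q_0=\big(2+\cos(\log\rho-\vartheta)\big)Q_0\ge Q_0 ,$$
with equality on the spiral $x(\tau)$ given by $\rho=e^\tau$ and $\vartheta=\tau-\pi$. There $Q_0(x(\tau))=e^{2\tau+1}$.

Suppose that $Q$ is a quadratic potential, with $q=\phi\nabla Q_0$. The function $F(\tau):=Q(x(\tau))$ is locally Lipschitz. By (Q2) and (Q3), for almost every $\tau$,
$$F'=q\cdot x'=2\phi Q_0=2g_q\ge2cF .$$
Hence $F(\tau)\ge e^{2c\tau}$ for $\tau\ge0$, whereas (Q1) gives $F(\tau)\le Le^{2\tau}$. This contradicts $c>1$.

## 3. Regrets

### 3.1. Model and Preliminary Results

Let player $i$ have $m\ge2$ actions and a scalar payoff function $u$. Define
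$$A_k(s^i,s^{-i}):=u(k,s^{-i})-u(s^i,s^{-i}).$$
The average $\bar a_t$ is then the vector $D_t$ of *regrets*. A strategy is *Hannan-consistent* if it guarantees that $D_t$ approaches $\mathcal C=\mathbb R^m_-$.

Every mixed action $\lambda$ satisfies $\lambda\cdot A(\lambda,s^{-i})=0$ (Hart and Mas-Colell [2001, Proposition 3.2]). So, for any mapping $\sigma$ from regret vectors to mixed actions, playing $\sigma(D_{t-1})$ is a $\Lambda$-strategy with $\Lambda=\sigma$ outside the orthant. Theorems 2.1 and 2.2 give the following.

**Corollary 3.1.** *If $\sigma$ satisfies the hypotheses of Theorem 2.2, it is Hannan-consistent in every game. If it has a quadratic potential, then also*
$$\Pr\Big(\max_kD_t(k)>z|A|/\sqrt t\Big)\le e^{2-\theta z^2}\quad\text{for all }z>0,$$
*where $|A|$ is measured in the Euclidean norm and $\theta>0$ depends only on $\sigma$.*

### 3.2. Rank-Weighted Regret-Matching

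Fix weights $\alpha_1,\dots,\alpha_m>0$. Rank the actions by decreasing regret, breaking ties by any fixed rule. Play the action of rank $j$ with probability proportional to $\alpha_j$ times its positive regret. In period 1, and whenever no regret is positive, play a fixed mixed action.

Equal weights give the regret-matching of Hart and Mas-Colell [2000]. All other weights give discontinuous rules, which (D1) excludes. Whether such a rule is consistent depends on the direction of its jumps.

**Proposition 3.2.** *The rule is Hannan-consistent in every game if and only if $\alpha_1\le\dots\le\alpha_m$. In that case it is fast.*

**Proof.** Suppose that the weights are nondecreasing, and put
$$Q(x):=\alpha_1^{-1}\min_\pi\sum_k\alpha_{\pi(k)}[x_k]_+^2 ,$$
where $\pi$ ranges over permutations. By the rearrangement inequality, the ranking attains the minimum. So the mixed action is proportional to the gradient of a minimizing sum. By Remark 3, $Q$ is a quadratic potential for the Euclidean norm, with $L=\alpha_m/\alpha_1$ and $c=2$.

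Now suppose that $\alpha_j>\alpha_{j+1}$. Normalize $\sum_k\alpha_k=1$, and put $\delta:=(\alpha_j-\alpha_{j+1})/8$. Label the actions so that action $j+1$ has positive probability in period 1.

Let the actions $k<j$ always pay $\delta$, and let the actions $k>j+1$ always pay $-1$. The opponent makes the pair $(j,j+1)$ pay $(\frac12,-\frac12)$ in period 1, and then $(-1,1)$ and $(1,-1)$ alternately. The cumulative payoffs of these two actions are always $\pm\frac12$. The one that is ahead, the *leader*, pays $-1$ in the next period.

Let $X_t$ be minus the player's cumulative payoff. The cumulative regrets are $X_t+\delta t$ for $k<j$, then $X_t\pm\frac12$ for the pair, and $X_t-t\le0$ for $k>j+1$. Fix $n\ge1/\delta$. With positive probability the player chooses $j+1$ in period 1 and the leader in periods $2,\dots,n$. Then $X_n=n-\frac12>\delta n$.

Whenever $t\ge n$ and $X_t\ge\delta t$, the pair occupies ranks $j$ and $j+1$. The weighted positive cumulative regrets sum to at most $2X_t$. Their inner product with the next period's payoffs is at most
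$$2\delta X_t-\alpha_j\big(X_t+\tfrac12\big)+\alpha_{j+1}\big(X_t-\tfrac12\big)\le-6\delta X_t .$$
So the player's expected payoff is at most $-3\delta$.

Thus $X_t-\delta t$ has bounded increments, and conditional drift at least $2\delta$ while it is non-negative. For small $\eta>0$, the process $\exp(-\eta(X_t-\delta t))$, stopped when it exceeds $1$, is a supermartingale that starts below $1$ at time $n$. With positive probability it never exceeds $1$. On that event the leader's regret stays above $\delta$. ∎

## 4. Discussion and Extensions

1. *Scope of the necessity result.* Like the theorem of Hart and Mas-Colell, Theorem 2.1 concerns all games with vector payoffs and all $\Lambda$-strategies. The proof of necessity uses the freedom that (2.1) leaves to the player, and it uses one constant $K$ for all games. We do not claim that a quadratic potential is necessary in a single game, or within the subclass of regret games. Theorem 2.2 gives only a sufficient condition.

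2. *Infinite action sets.* The proof that (b) implies (c) uses only that the payoffs are bounded. A mapping that is fast in all finite games is therefore fast in all bounded measurable games.

3. *Conditional regrets.* Conditional regrets are also averages of vector payoffs, and their non-positive orthant is approachable (Hart and Mas-Colell [2000]). Suppose that each player uses a $\Lambda$-strategy for some mapping with a quadratic potential, such as one of those in Proposition 3.2. Then the empirical distribution of play is a correlated $\varepsilon_t$-equilibrium with $E[\varepsilon_t]=O(t^{-1/2})$.
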